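# Optimal Incremental Maximization of Submodular Objectives with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental maximization, an ordering of the ground set is fixed before the budget is known, and every prefix must compete with the best set of the same size. For monotone submodular objectives of curvature $c$, the best polynomial-time guarantee has been the ratio $(1-e^{-c})/c$ of the greedy algorithm, proved in 1984. The algorithms that reach the optimal ratio $1-c/e$ need the budget in advance. We close this gap with a deterministic algorithm that makes $O(n^2)$ value queries and returns one ordering whose every prefix is $(1-c/e)$-approximate. No algorithm with polynomially many queries can improve this constant, even for a single known budget. Our method is a distorted greedy rule in which each item sets its own distortion, according to how far its marginal gain has decayed. The guarantee is robust to additive errors in the selections. As consequences, we obtain (1) a version with linearly many queries; (2) a deterministic $(1-c/e)$-approximation under a knapsack constraint; and (3) a $(1-c/e)$-regret bound for interactive maximization with unknown horizons.

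## 1 Introduction

Most algorithms for subset selection are told how many items to select. In practice this number is often decided later. A user stops reading a list of recommendations, a labeling campaign runs out of funds, or a sensor network is extended one site at a time. Earlier choices cannot be undone in these settings, so the solution must be an ordering that is good wherever it is cut. Finding one is the problem of *incremental maximization* (Bernstein et al., 2022).

For monotone submodular objectives, an efficient algorithm loses nothing in the worst case by not knowing the budget. The greedy algorithm never uses the budget, and each of its prefixes has the optimal ratio $1-1/e$ (Nemhauser et al., 1978).

The picture has been less clear for objectives of bounded *curvature* $c$, where no item loses more than a fraction $c$ of its value to the other items. Conforti and Cornuéjols (1984) showed that the ratio of greedy is then $(1-e^{-c})/c$, and that this is tight. Sviridenko, Vondrák and Ward (2017) improved the ratio to $1-c/e-\varepsilon$ and proved that $1-c/e$ cannot be beaten. However, their algorithms and the later simplifications build a solution for one given budget, and the solutions for different budgets need not be nested. To our knowledge, the best ratio of an efficient incremental algorithm was known only to lie in the interval
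$$
\left[\frac{1-e^{-c}}{c},\; 1-\frac ce\right].
$$
The endpoints differ for every $0<c<1$. We show that the upper endpoint is the answer.

| | Known cardinality | **All cardinalities at once** | Knapsack | Interactive, unknown horizon |
|---|---|---|---|---|
| Earlier work | $1-c/e-\varepsilon$ (Sviridenko et al., 2017) | $(1-e^{-c})/c$ (Conforti and Cornuéjols, 1984) | $1-c/e-\varepsilon$, randomized (Yoshida, 2019) | $(1-e^{-c})/c$ (Narang et al., 2022) |
| This paper | $1-c/e$ | $\mathbf{1-c/e}$ | $1-c/e$, deterministic | $1-c/e$, given the modular lower bound |

*Table 1: Ratios achieved in polynomial time for monotone submodular objectives of fixed curvature $c\in(0,1)$.*

### 1.1 Contributions

We start from the robust distorted greedy method of Narang, Sadeghi, Ratliff, Fazel and Bilmes (2022). It splits a modular lower bound off the objective, gives the remaining submodular part a reduced weight, and charges an additive slack for each imperfect selection. The weight rises from about $1/e$ to $1$ as the budget is spent, so the method depends on knowing that budget.

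Our first contribution is a distortion that does not use the budget. We score an item by the lower envelope of all of its distorted gains, each rescaled by a fixed power of the weight. We prove that greedy selection by this score attains $1-c/e$ on every prefix, up to the sum of the slacks (Lemma 2). This determines the optimal ratio for efficient incremental maximization at every curvature (Theorem 1).

The proof has to differ from the known ones. Those proofs recover a $1-1/e$ fraction of the submodular part together with all of the modular part. We show that no ordering can do this for all budgets, even with unlimited computation (Proposition 1).

Lastly, the same lemma gives a version with $O(n)$ queries for fixed curvature and accuracy (Theorem 1(b)), guarantees for items with costs (Theorem 2), and a regret bound for objectives that must be learned (Theorem 3).

### 1.2 Background and Other Related Work

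**Distorted objectives.** The split into a submodular and a modular part is the approach of Sviridenko et al. (2017). Time-varying weights were introduced by Feldman (2021) and made discrete, for a negative modular part, by Harshaw et al. (2019). Liu et al. (2022) and Narang et al. (2022) use the discrete rule to state curvature bounds for sums of submodular and supermodular functions. These include $1-c/e$ for a known cardinality. The latter paper concerns bandit regret, and treats unknown horizons only through a heuristic remark on doubling. Our proofs do not rely on these analyses.

For a submodular function minus a cost, Nikolakaki et al. (2021) use the constant weight $1/2$, and Jin et al. (2021) select by the ratio of gain to cost. Our Lemma 2 is a Lagrangian-multiplier-preserving bound, a form of guarantee that goes back to Jain and Vazirani (2001).

**Incremental maximization.** Bienkowski et al. (2026) show that every monotone submodular function has an ordering with ratio about $1/1.373\approx0.728$. Such an ordering cannot in general be found with polynomially many queries. For $c\le0.73$ our ratio is larger than theirs, so in that range Theorem 1 also improves the best existence bound that we know of. Curvature is studied under an unknown knapsack capacity by Klimm and Knaack (2022), and in incremental-decremental problems by Disser et al. (2025).

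## 2 Problem Formulation

Let $V$ be a ground set of $n$ items, and write $f(v|S)=f(S\cup\{v\})-f(S)$. Throughout, $f$ is normalized, monotone and submodular. That is, $f(\emptyset)=0$ and $f(v|A)\ge f(v|B)\ge0$ whenever $A\subseteq B$ and $v\notin B$. The problem has three steps.

1. The optimizer queries the values $f(S)$ of sets of its choice.
2. It outputs an ordering $v_1,\dots,v_n$ of $V$. We write $S_k=\{v_1,\dots,v_k\}$.
3. The environment sees the ordering and chooses $k$. The optimizer receives $f(S_k)$.

Let $\mathrm{OPT}_k=\max_{|O|\le k}f(O)$. The ordering has *ratio* $\alpha$ if $f(S_k)\ge\alpha\,\mathrm{OPT}_k$ for all $k$.

**Vignette 1 (Ordering training data).** A curator publishes a dataset in a fixed order, and $f(S)$ measures the usefulness of the examples in $S$. Each practitioner labels as long a prefix as they can afford. A ratio of $\alpha$ is a guarantee to all of them at once.

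Items with $f(v)=0$ add nothing to any set and can be placed last, so we assume $f(v)>0$ for all $v$. The function has *curvature at most $c$* if
$$
f(v|V\setminus\{v\})\ge(1-c)f(v)\qquad\text{for all }v\in V.
$$
The smallest such $c$ can be computed with $2n+1$ queries. For $c=0$ and $c=1$, ordinary greedy already has ratio $1-c/e$. We therefore assume $0<c<1$.

Call a modular function $\ell$ *admissible* if
$$
(1-c)f(v)\le\ell(v)\le f(v|V\setminus\{v\})\qquad\text{for all }v\in V.
$$
Either endpoint is a valid choice. Fix an admissible $\ell$ and put $g=f-\ell$. Then $\ell(v)>0$, the function $g$ is normalized, monotone and submodular, and
$$
0\le g(v|S)\le\frac{c}{1-c}\,\ell(v)\qquad\text{for all }S\text{ and }v\notin S. \tag{1}
$$

## 3 Offline Algorithm Robustness

### 3.1 Why the Usual Guarantee Is Unavailable

For a known budget $k$, the distorted greedy rule ranks items at step $j$ by
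$$
\lambda\,g(v|S)+\ell(v),\qquad\text{with }\lambda\approx e^{j/k-1}. \tag{2}
$$
Its aim is the bound $f(S)\ge\rho\,g(O)+\ell(O)$ with $\rho=1-1/e$. Since $g(O)\le c f(O)$, a bound of this form implies the ratio $1-(1-\rho)c$. For orderings, this route stops at $\rho=1/2$.

**Proposition 1.** *For every $c\in(0,1)$ and $\rho>1/2$ there is a function $f$ of curvature $c$ with the following property. With $\ell(v)=f(v|V\setminus\{v\})$, no ordering satisfies $f(S_k)\ge\rho\,g(O)+\ell(O)$ for all $k$ and all $|O|\le k$.*

The proof is in Appendix A.1. The value $\rho=1/2$ yields only $1-c/2$, which is below the ratio of ordinary greedy. We will instead use the curvature bound (1) item by item.

### 3.2 Distortion Without a Budget

Define the exponent
$$
p=\frac{c}{c+e(1-c)}\in(0,1).
$$
For $x\ge0$ and $z>0$, define the *envelope score*
$$
\sigma(x,z)=\min_{0<\lambda\le1}\ \lambda^{-p}(\lambda x+z), \tag{3}
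$$
and write $\sigma(v|S)=\sigma\big(g(v|S),\ell(v)\big)$. Differentiating shows that the minimum is attained at $\lambda=\min\{1,\frac{pz}{(1-p)x}\}$, read as $1$ when $x=0$. Hence
$$
\sigma(x,z)=
\begin{cases}
x+z, & (1-p)x\le pz,\\[4pt]
\left(\dfrac xp\right)^{p}\left(\dfrac z{1-p}\right)^{1-p}, & (1-p)x\ge pz.
\end{cases}
$$

The exponent has a simple motivation. In the hard instances for a known budget, the submodular part of a typical gain decays exponentially. After a fraction $s$ of the budget is spent, it is $e^{-s}$ times the upper bound in (1). For such an item, the minimizer in (3) is $\lambda=e^{s-1}$, the weight that (2) would have used. The item's own decay thus takes the place of the step counter.

**Lemma 1.** *The score satisfies $z\le\sigma(x,z)\le x+z$, and $\sigma(tx,tz)=t\sigma(x,z)$ for $t>0$. It is non-decreasing and $1$-Lipschitz in $x$.*

*Proof.* Each function $\lambda^{1-p}x+\lambda^{-p}z$ in (3) is homogeneous, is at least $z$, and has slope in $(0,1]$ with respect to $x$. The minimum inherits the stated properties. Taking $\lambda=1$ gives the upper bound. ∎

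In particular, $\sigma(v|S)\le f(v|S)$, and $\sigma(v|S)$ does not increase as $S$ grows.

### 3.3 Envelope Greedy Robustness

We allow each item a cost $w(v)>0$ and write $w(S)=\sum_{v\in S}w(v)$. The problem of Section 2 has $w\equiv1$. For any ordering, let
$$
\theta_j=\max_{v\notin S_{j-1}}\frac{\sigma(v|S_{j-1})}{w(v)}
$$
be the best score per unit cost at step $j$. By Lemma 1 and submodularity, $\theta_1\ge\theta_2\ge\dots\ge\theta_n>0$.

Following Narang et al. (2022), we allow each selection to fall short. The ordering obeys the **approximate envelope greedy** rule with slacks $r_j\ge0$ if
$$
\sigma(v_j|S_{j-1})\ge\theta_j\,w(v_j)-r_j\qquad\text{for all }j. \tag{4}
$$

**Lemma 2.** *If an ordering obeys (4), then for every $k\in\{1,\dots,n\}$ and every $O\subseteq V$,*
$$
f(S_k)-\theta_k\,w(S_k)\ \ge\ \Big(1-\frac ce\Big)f(O)-\theta_k\,w(O)-\sum_{j=1}^k\frac{\theta_k}{\theta_j}\,r_j. \tag{5}
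$$
*In particular, for unit costs, $f(S_k)\ge(1-c/e)\,\mathrm{OPT}_k-\sum_{j\le k}r_j$.*

The proof is in Appendix A.3. Each earlier prefix gives an upper bound on $f(O)$. We index these bounds by the score level $\theta_k y^{-p}$ and integrate over $y\in[c/e,1]$. The length of this interval is the approximation ratio. After integration, an item of $O$ contributes at most its price $\theta_k w(v)$. A selected item contributes at most its gain minus its price, plus its slack. The budget enters only through $\theta_k$, and only in the analysis.

## 4 Optimal Incremental Maximization

### 4.1 The Envelope-Greedy Algorithm

> **Algorithm 1: Envelope-Greedy**
>
> **Input:** oracle for $f$, curvature bound $c$, costs $w$ (by default $w\equiv1$).
>
> 1. Set $p\leftarrow c/(c+e(1-c))$ and $S_0\leftarrow\emptyset$.
> 2. Set $\ell(v)\leftarrow f(v|V\setminus\{v\})$ for all $v$.
> 3. For $j=1,\dots,n$:
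>    - choose $v_j\notin S_{j-1}$ maximizing $\sigma\big(f(v|S_{j-1})-\ell(v),\,\ell(v)\big)/w(v)$;
>    - set $S_j\leftarrow S_{j-1}\cup\{v_j\}$.
>
> **Output:** $v_1,\dots,v_n$.

**Efficiency.** Since scores only decrease, we can use lazy evaluation (Minoux, 1978) with a multiplicative tolerance, in the spirit of Badanidiyuru and Vondrák (2014). The *lazy variant*, for unit costs, stores a key for each item, initially $\sigma(v|\emptyset)$. It repeatedly recomputes the score of an unselected item with the largest key. If the score is at least $1-\varepsilon$ times the key, it selects the item. Otherwise it replaces the key by the score.

### 4.2 Theoretical Guarantee

**Theorem 1.** *Let $f$ be a normalized monotone submodular function of curvature at most $c\in(0,1)$.*

*(a) Algorithm 1 makes $O(n^2)$ queries, and its ordering satisfies*
$$
f(S_k)\ge\Big(1-\frac ce\Big)\mathrm{OPT}_k\qquad\text{for every }k.
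$$

*(b) For $\varepsilon\in(0,1)$, the lazy variant makes $O\big(n+\frac n\varepsilon\ln\frac1{1-c}\big)$ queries, and its ordering has ratio $(1-\varepsilon)(1-c/e)$.*

*Proof.* (a) Each step makes at most $n$ queries and obeys (4) with $r_j=0$. Apply Lemma 2.

(b) Every key is an upper bound on the current score of its item, so the largest key at step $j$ is at least $\theta_j$. The selected item therefore has score at least $(1-\varepsilon)\theta_j$, and (4) holds with $r_j=\varepsilon\theta_j$. By (5),
$$
f(S_k)\ge(1-c/e)\,\mathrm{OPT}_k-\varepsilon k\theta_k.
$$
Gains are at least scores, so $f(S_k)\ge(1-\varepsilon)k\theta_k$. Together these give $f(S_k)/(1-\varepsilon)\ge(1-c/e)\,\mathrm{OPT}_k$.

The key of $v$ always lies between $\ell(v)$ and $f(v)\le\ell(v)/(1-c)$. Each recomputation costs one query, and it either selects $v$ or multiplies its key by less than $e^{-\varepsilon}$. So each item is recomputed at most $1+\varepsilon^{-1}\ln\frac1{1-c}$ times. ∎

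Sviridenko et al. (2017) prove the following lower bound. For any constants $c\in(0,1)$ and $\delta>0$, no algorithm with polynomially many value queries achieves ratio $1-c/e+\delta$ for maximizing monotone submodular functions of curvature at most $c$ under a given cardinality constraint.

An incremental algorithm solves that problem by returning a prefix. Hence **the optimal ratio for incremental maximization with polynomially many queries is exactly $1-c/e$.**

### 4.3 Items with Costs

For a capacity $C>0$, let $\mathrm{OPT}(C)=\max_{w(O)\le C}f(O)$.

**Theorem 2.** *Let $f$ be as in Theorem 1.*

*(a) The ordering of Algorithm 1 satisfies, for all $k\ge1$ and $C>0$,*
$$
f(S_k)\ge\Big(1-\frac ce\Big)\min\Big\{1,\frac{w(S_k)}{C}\Big\}\,\mathrm{OPT}(C).
$$

*(b) For a known capacity $C$, a deterministic algorithm with $O(n^{\lceil e/c\rceil+2})$ queries finds a set of cost at most $C$ and value at least $(1-c/e)\,\mathrm{OPT}(C)$.*

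The proof is in Appendix B. Part (a) handles an unknown capacity when items are small. If every item costs at most $\varepsilon C$, the longest prefix that fits is either $V$ or has cost at least $(1-\varepsilon)C$. Its ratio is therefore at least $(1-\varepsilon)(1-c/e)$. Part (b) uses the partial enumeration technique of Sviridenko (2004).

## 5 No-Regret Selection Without a Horizon

The slacks in Lemma 2 also allow the objective to be learned. We use the interactive model of Chen et al. (2017) and Narang et al. (2022).

There are $m$ users. User $q$ has an unknown objective $f_q$, as in Section 2, of curvature at most $c_q\in(0,1)$. In round $t$, a user $u_t$ arrives, and the optimizer adds a new item $v_t$ to that user's current set $S^{u_t}$. It then observes the marginal gain plus noise. Let $T_q\le n$ be the number of visits of user $q$ in the first $T$ rounds, and define
$$
\mathcal R(T)=\sum_{q=1}^m\left[\Big(1-\frac{c_q}{e}\Big)\max_{|O|\le T_q}f_q(O)-f_q(S^q)\right].
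$$

**Assumption 1.**

- (a) The optimizer knows $c_q$ and an admissible $\ell_q$ for each user.
- (b) The function $\Delta(q,S,v)=f_q(v|S)$ has norm at most $B$ in the reproducing kernel Hilbert space of a kernel bounded by $1$. The kernel and $B$ are known.
- (c) The noise is conditionally centered and $1$-sub-Gaussian.

Narang et al. also assume a known modular lower bound in order to reach the factor $1-c_q/e$. They additionally require every $T_q$ to be known, which we do not.

Let $\mu_t(v)$ and $s_t(v)$ be the Gaussian process posterior mean and standard deviation at $(u_t,S^{u_t},v)$, computed from the first $t-1$ rounds with regularization $1$. Let $K_t$ be the kernel matrix of the first $t$ inputs, and put
$$
\gamma_t=\tfrac12\ln\det(I+K_t),\qquad \beta_t=B+\sqrt{2\gamma_{t-1}+2\ln(1/\delta)}.
$$
Using the exponent $p$ that corresponds to $c_{u_t}$, the optimizer selects an available item maximizing
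$$
\sigma\big(\max\{0,\ \mu_t(v)+\beta_ts_t(v)-\ell_{u_t}(v)\},\ \ell_{u_t}(v)\big). \tag{6}
$$

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, rule (6) satisfies $\mathcal R(T)\le4\beta_T\sqrt{T\gamma_T}$ for all $T$ simultaneously.*

*Proof.* The confidence bound of Abbasi-Yadkori (2012) states that, with probability at least $1-\delta$,
$$
|\mu_t(v)-\Delta(u_t,S^{u_t},v)|\le\beta_ts_t(v)\qquad\text{for all }t\text{ and }v.
$$
On this event, Lemma 1 shows that (6) is at least the true score of $v$ and exceeds it by at most $2\beta_ts_t(v)$. So the selection in round $t$ obeys (4) with slack $2\beta_ts_t(v_t)$.

Apply Lemma 2 to each user's sequence, completed arbitrarily to an ordering. Summing over users gives $\mathcal R(T)\le2\beta_T\sum_{t\le T}s_t(v_t)$. Since $s_t\le1$, the chain rule for determinants gives
$$
\sum_{t\le T}s_t(v_t)^2\le2\sum_{t\le T}\ln\big(1+s_t(v_t)^2\big)=4\gamma_T.
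$$
The Cauchy–Schwarz inequality completes the proof. ∎

The bound is sublinear whenever $\gamma_T=o(\sqrt T)$.

## 6 Discussion

We showed that, at every curvature, an efficient algorithm can serve all cardinalities at once with the worst-case ratio that is optimal for a single one. The algorithm differs from ordinary greedy only in the number by which it ranks items. The analysis keeps the additive robustness that makes distorted greedy useful for learning.

**Limitations and Future Work.** Our optimality statement concerns polynomially many queries. We do not determine the best ratio at curvature $c$ with unlimited computation. Theorem 2(a) does not give a constant ratio for an unknown capacity with large items, the setting of Klimm and Knaack (2022). We also do not treat objectives with a supermodular part. The known-budget analysis of such objectives recovers the modular term in full, which Proposition 1 rules out for orderings. Their optimal incremental ratio remains open.

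## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- A. Bernstein, Y. Disser, M. Groß and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 2022.
- M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
- L. Chen, A. Krause and A. Karbasi. Interactive submodular bandit. *NeurIPS*, 2017.
- M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 1984.
- Y. Disser, M. Klimm, A. Lutz and L. Strubberg. Incremental-decremental maximization. arXiv:2508.14516, 2025.
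- M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.
- C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
- K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 2001.
- T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB*, 2021.
- M. Klimm and M. Knaack. Maximizing a submodular function with bounded curvature under an unknown knapsack constraint. arXiv:2209.09668, 2022.
- Z. Liu, L. Guo, D. Du, D. Xu and X. Zhang. Maximization problems of balancing submodular relevance and supermodular diversity. *Journal of Global Optimization*, 2022.
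- M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
- A. Narang, O. Sadeghi, L. J. Ratliff, M. Fazel and J. Bilmes. Efficient interactive maximization of BP and weakly submodular objectives. arXiv:2207.03091, 2022.
- G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.
- S. Nikolakaki, A. Ene and E. Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 2004.
- M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 2017.
- Y. Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. *SIAM Journal on Discrete Mathematics*, 2019.

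## Appendix A. Proofs from Section 3

### A.1 Proof of Proposition 1

Choose an integer $N\ge2$ with $1/N<\rho-1/2$, and let $V=\{a,b_1,\dots,b_N\}$. Let $g(S)=1$ if $a\in S$, and $g(S)=|S|/N$ otherwise. This is a coverage function, and $g(v|V\setminus\{v\})=0$ for every $v$. With $Z=1/c-1$, put
$$
\ell(a)=Z,\qquad \ell(b_i)=Z+\tfrac12,\qquad f=g+\ell.
$$
Then $\ell(v)=f(v|V\setminus\{v\})$. The curvature is attained at $a$ and equals $1/(Z+1)=c$.

For $k=1$ and $O=\{a\}$, the required value is $Z+\rho$. Since $f(b_i)=Z+1/2+1/N<Z+\rho$, the ordering must begin with $a$. For $k=N$ and $O=\{b_1,\dots,b_N\}$, we then have
$$
f(S_N)=1+NZ+\frac{N-1}{2}=\frac12+\ell(O)<\rho\,g(O)+\ell(O). \qquad∎
$$

### A.2 Two Scalar Lemmas

We use the concavity inequality
$$
u^p\le1-p+pu\qquad(u>0), \tag{7}
$$
and two identities that follow directly from the definition of $p$:
$$
\frac{c}{1-c}=\frac{ep}{1-p},\qquad \frac ce\,(1-p+pe)=p. \tag{8}
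$$
Define the continuous function
$$
H(s)=
\begin{cases}
1-p+pe, & 0\le s\le 1/e,\\
1-p+p/s, & 1/e\le s\le1,\\
s^{-p}, & s\ge1,
\end{cases}
$$
and put $M_\xi(y)=\xi^pH(\xi y)$ for $\xi,y>0$. The first lemma shows that $M_\xi(y)$ bounds the gain of an item whose score is at most $y^{-p}$.

**Lemma 3.** *Let $\xi>0$, $z=(1-p)\xi^p$ and $0<y\le1$.*

*(a) If $0\le x\le\frac{c}{1-c}z$ and $\sigma(x,z)\le y^{-p}$, then $x+z\le M_\xi(y)$.*

*(b) We have $\min\{z,1\}\le M_\xi(y)$.*

*Proof.* Put $s=\xi y$.

(a) By (3), some $\lambda\in(0,1]$ satisfies
$$
\lambda x+z\le\lambda^py^{-p}. \tag{9}
$$

Suppose first that $s\le1$. By (7),
$$
\lambda^py^{-p}=\xi^p(\lambda/s)^p\le z+p\,\xi^p\lambda/s.
$$
So (9) gives $x\le p\xi^p/s$. The hypothesis on $x$ and (8) give $x\le ep\,\xi^p$. Hence
$$
x+z\le\xi^p\big(1-p+p\min\{e,1/s\}\big)=M_\xi(y).
$$

Suppose next that $s\ge1$. Then $M_\xi(y)=y^{-p}$ and $z\ge(1-p)y^{-p}$. By (9) and (7),
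$$
\lambda(x+z)\le\lambda^py^{-p}-(1-\lambda)z\le y^{-p}\big[1-p+p\lambda-(1-\lambda)(1-p)\big]=\lambda y^{-p}.
$$
Dividing by $\lambda$ gives the claim.

(b) If $s\le1$, then $M_\xi(y)\ge(1-p)\xi^p=z$. If $s\ge1$, then $M_\xi(y)=y^{-p}\ge1$. ∎

The second lemma produces the constant $1-c/e$.

**Lemma 4.** *For every $\xi>0$,*
$$
I(\xi):=\int_{c/e}^1M_\xi(y)\,dy\le1.
$$

*Proof.* We consider three ranges of $\xi$.

*Case 1: $1/e\le\xi\le1/c$.* Let $\Gamma(s)=\int_0^sH(u)\,du$. Since $c\xi/e\le1/e$, identity (8) gives $\Gamma(c\xi/e)=p\xi$. Substituting $s=\xi y$,
$$
I(\xi)=\xi^{p-1}\big(\Gamma(\xi)-p\xi\big).
$$
It therefore suffices to show that $D(\xi)=\xi^{1-p}+p\xi-\Gamma(\xi)$ is non-negative. We have
$$
\Gamma(1)=(1-p)+pe\cdot\frac1e+p\int_{1/e}^1\frac{ds}{s}=1+p,
$$
so $D(1)=0$. Moreover,
$$
D'(\xi)=(1-p)\xi^{-p}+p-H(\xi).
$$
For $\xi\ge1$, this equals $p(1-\xi^{-p})\ge0$. For $1/e\le\xi\le1$, inequality (7) with $u=1/\xi$ gives $H(\xi)\ge\xi^{-p}$, so $D'(\xi)\le p(1-\xi^{-p})\le0$. Thus $D$ is minimized at $\xi=1$, and $I(\xi)\le1$.

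*Case 2: $\xi\le1/e$.* Here $M_\xi(y)=\xi^p(1-p+pe)$ for all $y\le1$. This increases with $\xi$, so $I(\xi)\le I(1/e)\le1$.

*Case 3: $\xi\ge1/c$.* Here $s=\xi y\ge1/e$ throughout the range of integration, and $M_\xi(y)=y^{-p}s^pH(s)$. On $[1/e,1]$, the function $s^pH(s)=(1-p)s^p+ps^{p-1}$ has derivative $p(1-p)s^{p-2}(s-1)\le0$. On $[1,\infty)$ it is constant. So $M_\xi(y)$ does not increase with $\xi$ in this range, and $I(\xi)\le I(1/c)\le1$. ∎

### A.3 Proof of Lemma 2

**Notation.** Fix $k$ and $O$. Give each item the price $t(v)=\theta_kw(v)>0$, and define $\xi(v)>0$ by
$$
\frac{\ell(v)}{t(v)}=(1-p)\,\xi(v)^p.
$$
For $j\le k$, put
$$
x_j=g(v_j|S_{j-1}),\qquad d_j=\max\{0,\ \ell(v_j)-t(v_j)\},\qquad \lambda_j=\Big(\frac{\theta_k}{\theta_j}\Big)^{1/p}.
$$
Then $x_j,d_j\ge0$ and $0<\lambda_1\le\dots\le\lambda_k=1$. The term $d_j$ accounts for items of $O$ that have already been selected, whose modular value cannot be collected a second time.

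**Step 1: a bound at each level.** For $y\in[c/e,1]$, let
$$
P_y=\{v_j:\ j\le k,\ \lambda_j<y\}.
$$
This is a prefix $S_i$ with $0\le i<k$ and $\lambda_{i+1}\ge y$. The last inequality says that $\theta_{i+1}\le\theta_ky^{-p}$. By the definition of $\theta_{i+1}$,
$$
\sigma(v|P_y)\le t(v)\,y^{-p}\qquad\text{for all }v\notin P_y. \tag{10}
$$
Since $g$ is monotone and submodular, $g(O)\le g(P_y)+\sum_{o\in O\setminus P_y}g(o|P_y)$. Adding $\ell(O)$ gives
$$
f(O)\le g(P_y)+\sum_{o\in O\setminus P_y}\big[g(o|P_y)+\ell(o)\big]+\sum_{o\in O\cap P_y}\ell(o). \tag{11}
$$

For $o\in O\setminus P_y$, apply Lemma 3(a) with $x=g(o|P_y)/t(o)$ and $z=\ell(o)/t(o)$. Its hypotheses hold by (1), (10) and the homogeneity of $\sigma$. We obtain
$$
g(o|P_y)+\ell(o)\le t(o)\,M_{\xi(o)}(y).
$$
For $o=v_j\in O\cap P_y$, Lemma 3(b) gives
$$
\ell(o)=\min\{\ell(o),t(o)\}+d_j\le t(o)\,M_{\xi(o)}(y)+d_j.
$$
Finally, $g(P_y)=\sum_{v_j\in P_y}x_j$, because $P_y$ is a prefix. Substituting these three facts into (11) and using $d_j\ge0$,
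$$
f(O)\le\sum_{j\le k:\ \lambda_j<y}(x_j+d_j)+\sum_{o\in O}t(o)\,M_{\xi(o)}(y). \tag{12}
$$

**Step 2: integration.** Integrate (12) over $y\in[c/e,1]$. Index $j$ appears on a set of values of $y$ of length at most $1-\lambda_j$, and $x_j+d_j\ge0$. By Lemma 4,
$$
\Big(1-\frac ce\Big)f(O)\le\sum_{j=1}^k(1-\lambda_j)(x_j+d_j)+\theta_k\,w(O). \tag{13}
$$

**Step 3: the selected items.** We claim that, for each $j\le k$,
$$
(1-\lambda_j)(x_j+d_j)\le x_j+\ell(v_j)-t(v_j)+\frac{\theta_k}{\theta_j}\,r_j. \tag{14}
$$
If $\ell(v_j)\ge t(v_j)$, the right side is at least $x_j+d_j$, and the claim follows.

Otherwise $d_j=0$. The score is a minimum over all distortions, so we may bound it using $\lambda=\lambda_j$. With (4), this gives
$$
\lambda_jx_j+\ell(v_j)\ \ge\ \lambda_j^p\,\sigma(v_j|S_{j-1})\ \ge\ \frac{\theta_k}{\theta_j}\big(\theta_jw(v_j)-r_j\big)\ =\ t(v_j)-\frac{\theta_k}{\theta_j}\,r_j,
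$$
which rearranges to (14).

**Step 4: conclusion.** We have $\sum_{j\le k}(x_j+\ell(v_j))=f(S_k)$ and $\sum_{j\le k}t(v_j)=\theta_kw(S_k)$. Summing (14) over $j$ and substituting into (13) proves (5).

For unit costs, take $O$ to be an optimal set with $|O|\le k$ and use $\theta_k\le\theta_j$. ∎

## Appendix B. Proof of Theorem 2

Write $\alpha=1-c/e$, and let $O$ be optimal for capacity $C$.

**Part (a).** Lemma 2 with zero slacks gives
$$
f(S_k)+\theta_k\big(C-w(S_k)\big)\ge\alpha f(O).
$$
If $w(S_k)\ge C$, we are done. Otherwise, since gains are at least scores,
$$
f(S_k)\ge\sum_{j\le k}\theta_jw(v_j)\ge\theta_kw(S_k).
$$
Substituting $\theta_k\le f(S_k)/w(S_k)$ into the first inequality gives $f(S_k)\cdot C/w(S_k)\ge\alpha f(O)$.

**Part (b).** Let $h=\lceil e/c\rceil$. The algorithm returns the best of the following candidates.

- Every feasible set of at most $h$ items is a candidate.
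- For every feasible $Y$ with $|Y|=h$, let $V_Y=\{v\notin Y:\ f(v|Y)\le f(Y)/h\}$. Run Algorithm 1 on the function $f_Y(S)=f(Y\cup S)-f(Y)$ with ground set $V_Y$. The union of $Y$ with the longest prefix of cost at most $C-w(Y)$ is a candidate.

There are $O(n^h)$ runs, each with $O(n^2)$ queries. Each run is valid, because $f_Y$ has positive singleton values and curvature at most $c$:
$$
f_Y(v|V_Y\setminus\{v\})\ge f(v|V\setminus\{v\})\ge(1-c)f(v)\ge(1-c)f_Y(v).
$$

If $|O|\le h$, then $O$ is a candidate. Otherwise, order the items of $O$ by ordinary greedy, and let $Y$ consist of the first $h$. For $o\in O\setminus Y$, the gain $f(o|Y)$ is at most each of the first $h$ greedy gains, and hence at most $f(Y)/h$. Thus $O\setminus Y\subseteq V_Y$.

If all of $V_Y$ fits, the candidate for $Y$ contains $O$. If not, let $S_k$ be the longest prefix that fits, so that $w(S_{k+1})>C-w(Y)\ge w(O\setminus Y)$. Lemma 2 gives $f_Y(S_{k+1})\ge\alpha f_Y(O\setminus Y)$. Dropping $v_{k+1}$ loses at most $f(v_{k+1}|Y)\le f(Y)/h$. Therefore
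$$
f(Y\cup S_k)\ \ge\ f(Y)+\alpha\big(f(O)-f(Y)\big)-\frac{f(Y)}h\ =\ \alpha f(O)+\Big(\frac ce-\frac1h\Big)f(Y)\ \ge\ \alpha f(O). \qquad∎
$$
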